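# The Rank of Deep Group Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much rank group normalization preserves in a deep linear network with Gaussian weights. For width $d$ split into $K$ groups of size $m$, Lubana, Dick and Tanaka proposed, without proof, a lower bound of order $\sqrt{d/m}$. We prove this bound in the linear model and show that the truth is much larger. For every $m\ge9$, one or two groups send all inputs to a line, while three or more groups keep full rank at infinite depth. The stable rank has order $d/m$. Over an explicit range of $j$, the $j$-th eigenvalue of the normalized Gram matrix is asymptotic to $4K/(\pi^2j^2)$, whatever the inputs are. Consequently the soft rank has order $d/\sqrt m$, with an exact constant, when $m=d^\alpha$ and $0<\alpha<4/5$.

## 1 Introduction

Given $n$ inputs and a randomly initialized network, we ask how many directions the representations occupy after many layers. A long product of Gaussian matrices is close to rank one, so a plain linear network eventually maps every input to the same line. This effect, called rank collapse, is associated with slow training, and preventing it is one explanation for the success of normalization layers [8, 17].

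For batch normalization, Daneshmand et al. [8] prove a depth-averaged rank bound of $\Omega(\sqrt d)$ in linear residual networks of width $d$, under technical assumptions. Many architectures instead normalize each input separately. Group normalization [22] divides the neurons into $K$ groups of size $m$ and normalizes each group. The case $K=1$ is layer normalization [1]. Lubana, Dick and Tanaka [17, Claim 3] propose that group normalization preserves rank $\Omega(\sqrt{d/m})$. Their evidence is an analogy with [8] and experiments on convolutional networks. Further related work is discussed in Appendix C.

We know of no published proof of this claim. It also leaves two questions unanswered: whether the square root is the right order, and how many groups are needed to stop the collapse. We resolve all three for fully connected Gaussian networks with linear activations, the model used for batch normalization in [7].

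**Contributions:**

- We prove an all-or-nothing law governed by one explicit exponent. For every $m\ge9$, the limiting rank is one if $K\le2$ and full if $K\ge3$ (Theorem 3.1).
- We prove that the stable rank has order $\min\{n,d/m\}$ for all group sizes $m\ge2$, with a lower bound valid at finite depth. For large groups, two deep representations have the cosine distribution of two random directions in $\mathbb R^{K-1}$ (Theorem 3.2).
- We derive the limiting spectrum. It has an inverse-square tail, so the soft rank exceeds the proposed bound by a factor of order $\sqrt d$ (Theorem 3.3).

## 2 Problem setting and model

Fix $K\ge1$, $m\ge2$ and $d=Km$. Each layer draws fresh matrices $W_1,\dots,W_K\in\mathbb R^{m\times d}$ with i.i.d. $\mathcal N(0,1/m)$ entries and applies
$$x\longmapsto \frac1{\sqrt K}\left(\frac{W_1x}{\|W_1x\|},\dots,\frac{W_Kx}{\|W_Kx\|}\right).\tag{1}$$
Up to a global factor, this is a linear layer followed by group normalization at its initial gain and shift. Subtracting the mean of a group projects it onto a subspace of one lower dimension. Hence standard group normalization, with centering and groups of size $m+1$, has exactly the same Gram matrix process as (1).

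The inputs are $n\ge2$ unit vectors, no two of them parallel. They may be linearly dependent. Their Gram matrix after $\ell$ layers is $C_\ell$.

**Notations.** For a Gram matrix $C$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C/n$, which sum to one. As in [8], the stable rank and soft rank are
$$\operatorname{sr}(C)=\Big(\sum_i\lambda_i^2\Big)^{-1},\qquad \operatorname{rank}_\tau(C)=\#\{i:\lambda_i\ge\tau/d\}.$$
A subscript $+$ denotes the next layer, and a bar over a variable indexed by groups denotes its average. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^p}$ are Euclidean or spectral, Frobenius, and probabilistic. Constants $c,c_1,K_0,m_0$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute unless stated otherwise.

### 2.1 One layer

A layer acts on $C$ in three steps.

**Step 1: Sketch.** Group $k$ forms the Gram matrix $S_k$ of the vectors $W_kx_i$. This is the sample covariance of $m$ independent $\mathcal N(0,C)$ vectors.

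**Step 2: Rescale.** Normalization replaces $S_k$ by $D_kS_kD_k$, where $D_k=\operatorname{diag}(S_k)^{-1/2}$. This is the rescaled Johnson–Lindenstrauss estimator of Wu et al. [21], who observed that its error disappears at cosines $\pm1$. An entry $\rho$ becomes $\hat\rho_k$. For large $m$, its bias is about $-\rho(1-\rho^2)/(2m)$ and its variance is about $(1-\rho^2)^2/m$.

**Step 3: Average.** The output is
$$C_+=\frac1K\sum_{k=1}^KD_kS_kD_k.\tag{2}$$
The bias separates the inputs, while the variance drives them together over many layers. Averaging divides the variance by $K$ and leaves the bias unchanged.

Equation (2) defines a Markov chain whose transition law is weakly continuous in $C$. Each off-diagonal entry is itself a Markov chain, denoted by $\rho_\ell$.

## 3 Analysis

Let $F_1,\dots,F_K$ be independent copies of $F=\chi^2_{m-1}/\chi^2_m$, with independent numerator and denominator. Define
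$$\gamma=\gamma(K,m)=\mathbb E\log\bar F.$$

**Theorem 3.1 (Collapse or full rank).**

(a) If $\gamma<0$, then $\ell^{-1}\log\lambda_2(C_\ell)\to\gamma$ almost surely.

(b) If $\gamma>0$ and $n\le d$, then the law of $C_\ell$ converges geometrically in total variation to that of a matrix $C_\infty$. This law does not depend on the inputs, and $C_\infty$ is almost surely nonsingular.

(c) We have $\gamma<0$ whenever $K\le2$. As $m\to\infty$, $\gamma(1,m)\sim-1/m$ and $\gamma(2,m)\sim-1/m^2$. We have $\gamma>0$ when $K\ge3$ and $m\ge9$, and also when $K\ge K_0$ and $m\ge2$.

**Theorem 3.2 (Stable rank).**

(a) Let $K\ge K_0$, $m\ge2$ and $\Psi_0=n^{-2}\sum_{i\ne j}(C_0)_{ij}^2/(1-(C_0)_{ij}^2)$. For every $n$ and $\ell$,
$$\mathbb E\frac1{\operatorname{sr}(C_\ell)}\le\frac1n+\frac{c_1}K+e^{-c\ell/m}\Psi_0,\qquad\text{and}\qquad \lim_{\ell\to\infty}\mathbb E\frac1{\operatorname{sr}(C_\ell)}\ge\frac1n+\frac cK.$$

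(b) Fix $K\ge3$ and let $m\to\infty$. The law of $\rho_\infty$ converges to the density proportional to $(1-\rho^2)^{(K-4)/2}$ on $(-1,1)$. In particular, $\mathbb E\rho_\infty^2\to1/(K-1)$.

**Theorem 3.3 (Spectrum).** Let $d\to\infty$, with $n\le d$ and $m=d^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. The following limits hold in probability for $C_\infty$.

(a) Suppose that $j/K\to\infty$, $j/n\to0$ and $j\le d^{-\epsilon}\min\{K^3,K\sqrt d,d\}$ for a fixed $\epsilon>0$. Then
$$\lambda_j=(1+o(1))\frac{4K}{\pi^2j^2}.$$

(b) If $\alpha<4/5$ and $n\sqrt m/d\to\infty$, then for each fixed $\tau>0$,
$$\operatorname{rank}_\tau(C_\infty)=(1+o(1))\frac2\pi\cdot\frac d{\sqrt{\tau m}}.$$

(c) If $n/K\to y\in(0,\infty)$, the empirical distribution of the eigenvalues $n\lambda_i$ converges to the inverse Marchenko–Pastur density
$$\frac{\sqrt{(4yx-(x-1)^2)_+}}{2\pi yx^2}.$$

**Remark 1.** By Markov's inequality, Theorem 3.2 gives $\operatorname{sr}(C_\ell)\gtrsim\min\{n,d/m\}$ with probability $0.9$ after $O(m\log(2+K\Psi_0))$ layers. If $\Psi_0\lesssim1/K$, it gives this at every depth. For $K<K_0$ the bound is trivial. This proves the claim of [17] in our model, with its right-hand side squared. Even the smaller rank measure $1/\lambda_1\ge\sqrt{\operatorname{sr}}$ meets the proposed bound when $n\ge K$.

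**Remark 2.** The content of Theorem 3.1(b) is that $\lambda_n$ does not decay with depth. For $n>d$, apply it to any $d$ of the inputs. Part (c) shows that a second group extends the time scale of collapse from order $d$ to order $d^2$, and a third group removes the collapse.

**Remark 3.** We do not evaluate the sign of $\gamma$ for the finitely many pairs with $m\le8$ and $3\le K<K_0$. We also make no claim about convolutions or nonlinear activations, which appear in the experiments of [17].

**Remark 4.** The proofs are in Appendices A and B. The first two theorems rest on the chain of a single cosine, together with an algebraic argument that each layer increases the rank. The third follows by balancing the gain from rescaling against the loss from sketching, separately at each spectral scale.

## 4 Conclusion

For groups of size at least nine, three groups are necessary and sufficient to prevent rank collapse in a deep Gaussian linear network. With many groups, about $K$ directions carry a constant fraction of the energy, and the following eigenvalues decay as an inverse square. The spectrum beyond index $K^3$, including its tail for a fixed number of groups, remains open.

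## A Technical Lemmas

We use three published results.

**Lemma A.1 (Harris' theorem [11]).** Let a Markov kernel $\mathcal P$ and a function $\mathcal V\ge0$ satisfy $\mathcal P\mathcal V\le a\mathcal V+b$ with $a<1$. Suppose that on each sublevel set of $\mathcal V$, the measures $\mathcal P(x,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law, and the chain converges to it geometrically in total variation from every state.

**Lemma A.2 ([14]).** If $\hat P$ is the sample covariance of $k$ independent $\mathcal N(0,P)$ vectors, then
$$\big(\mathbb E\|\hat P-P\|^2\big)^{1/2}\lesssim\sqrt{\|P\|\operatorname{tr}P/k}+\operatorname{tr}P/k.$$

**Lemma A.3 ([4, Chapter 5]).** A ratio $F$ of independent gamma variables is a generalized gamma convolution. That is, for some positive measure $\nu$ on $(0,\infty)$,
$$\mathbb Ee^{-tF}=\exp\Big(-\int\log(1+tx)\,\nu(dx)\Big),\qquad t\ge0.$$

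The next lemma describes one group. Its ingredients are classical [5, 12, 20]. We include the proof because we need uniformity up to $\rho=\pm1$. For $|\rho|<1$, put
$$\mu=\mathbb E\hat\rho,\qquad Z=\frac{1-\hat\rho^2}{1-\rho^2},\qquad U=\frac{1-\hat\rho}{1-\rho},\qquad \xi=\frac{\hat\rho-\rho}{1-\rho^2}.$$

**Lemma A.4.**

(a) $\mu=(1-\beta)\rho+\beta\varphi(\rho)$, where $\varphi$ is a convex combination of $\rho^3,\rho^5,\dots$, and $0<\beta=\frac1{2m}+O(m^{-2})$.

(b) $Z$ is the ratio of a $\chi^2_{m-1}$ variable to a $\chi_m^2$ variable, and $U$ is at most four times a ratio of two $\chi^2_m$ variables. These variables may be dependent. As $\rho\to1$, both $Z$ and $U$ converge in law to $F$.

(c) For $m\ge m_0$, uniformly in $\rho$,
$$\mathbb E\xi=-\frac\rho{2m}+O(m^{-3/2}),\qquad \mathbb E\xi^2=\frac1m+O(m^{-3/2}),\qquad \|\xi\|_{L^{12}}\lesssim m^{-1/2}.$$

*Proof.* Let $x,z$ be independent standard Gaussian vectors in $\mathbb R^m$. Set $\sigma^2=1-\rho^2$ and $y=\rho x+\sigma z$, so that $\hat\rho$ is the cosine of $x$ and $y$.

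(a) Expand the odd, unit-norm function $x/\|x\|$ in Hermite polynomials. This expresses $\mu$ as a convex combination of odd powers of $\rho$. The weight of degree one is $(\mathbb E\|x\|)^2/m$. Thus $\beta=\operatorname{Var}\|x\|/m$, and $\operatorname{Var}\|x\|=1/2+O(1/m)$.

(b) Let $a=\|x\|$ and $g=\langle z,x\rangle/a$, and let $b$ be the norm of the component of $z$ orthogonal to $x$. These are independent, with laws $\chi_m$, $\mathcal N(0,1)$ and $\chi_{m-1}$. We have $Z=b^2/\|y\|^2$ and $U=Z(1+\rho)/(1+\hat\rho)$, and both tend to $b^2/a^2$ as $\rho\to1$. The bound on $U$ follows from $2(1-\hat\rho)\le4\|x-y\|^2/\|x\|^2$.

(c) By symmetry take $\rho\ge0$. We have $\hat\rho=h(\rho+w)$, where
$$h(v)=\frac v{\sqrt{v^2+\sigma^2}},\qquad w=\rho\Big(\frac ab-1\Big)+\frac{\sigma g}b.$$
Since $h(\rho)=\rho$,
$$\xi=\int_0^w(1+2\rho v+v^2)^{-3/2}dv=w-\tfrac32\rho w^2+O(|w|^3)\qquad\text{when }|w|\le\tfrac12.$$
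The moments of chi variables give $\mathbb Ew=\rho/(m-2)$, $\mathbb Ew^2=1/m+O(m^{-2})$ and $\|w\|_{L^{12}}\lesssim m^{-1/2}$. The event $|w|>1/2$ has probability $O(e^{-cm})$. On it, use Cauchy–Schwarz together with $|\xi|\le1+U$ and $\|U\|_{L^{24}}\lesssim1$. ∎

**Lemma A.5.** Let $J=(1-\rho_+^2)/(1-\rho^2)$. Then $J\ge\bar Z>0$, and $J$ converges in law to $\bar F$ as $|\rho|\to1$. For fixed $K,m$,
$$\sup_\rho\mathbb E\big(J^{1/8}+J^{-1/8}\big)<\infty.$$
Moreover, $\mathbb EJ^{-12}\lesssim1$ once $\max\{K,m\}$ exceeds an absolute constant.

*Proof.* Take $\rho\ge0$ by symmetry. Concavity of $1-\rho^2$ gives $J\ge\bar Z$. Also $J=\bar U(1+\rho_+)/(1+\rho)\le2\bar U$. Lemma A.4(b) now gives the limit. With Cauchy–Schwarz it also gives $\mathbb EZ^{-1/8}+\mathbb EU^{1/8}\lesssim1$, and hence the displayed bound.

For large $m$, Jensen's inequality gives $\mathbb E\bar Z^{-12}\le\mathbb EZ^{-12}\lesssim1$. For $K\ge96$, the AM–GM inequality gives
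$$\mathbb E\bar Z^{-12}\le(\mathbb EZ^{-12/K})^K\le(\mathbb EZ^{-1/8})^{96}.\qquad∎$$

**Lemma A.6.** Let $K\ge2$ and $n\le d$. If pairwise nonparallel vectors $x_1,\dots,x_n$ have rank $r$, their images under (1) almost surely have rank at least $\min\{r+1,n\}$.

*Proof.* Keep only $\min\{r+1,n\}$ of the vectors, with $x_1,\dots,x_r$ independent. The weights for which some $W_kx_i$ vanishes form finitely many subspaces of codimension $m\ge2$. Their complement is connected, and the output Gram determinant is real analytic on it. It therefore suffices to find one choice of weights with independent outputs.

We can prescribe $W_kx_i$ freely for $i\le r$. The product of spheres $\mathbb T=(S^{m-1})^K$ spans $\mathbb R^d$, which settles the case $r=n$.

Otherwise, after reordering, $x_{r+1}=\sum_{i\le p}c_ix_i$ with all $c_i\ne0$ and $2\le p\le r<d$. Choose generic $u_1,\dots,u_p\in\mathbb T$. They are independent, and their $k$-th blocks $u_{ik}$ span a space $L_k$ of dimension $\min\{p,m\}\ge2$. Prescribe $W_kx_i=t_{ik}u_{ik}$ with $t_{ik}>0$. Up to the factor $K^{-1/2}$, the first $p$ outputs are $u_1,\dots,u_p$. As the $t_{ik}$ vary, block $k$ of the output of $x_{r+1}$ ranges over a nonempty open subset of the unit sphere of $L_k$, independently of the other blocks.

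Suppose all these outputs lay in $\operatorname{span}(u_1,\dots,u_p)$. Differences of points in an open subset of that sphere span $L_k$. Varying one block at a time would therefore put $\bigoplus_kL_k$ inside the span. This is impossible because $K\min\{p,m\}>p$.

So some choice gives $p+1$ independent outputs. Complete them to $r+1$ independent outputs by choosing the images of $x_{p+1},\dots,x_r$ in $\mathbb T$. ∎

## B Proofs

### B.1 Proof overview

Theorem 3.1 follows from the lemmas above. The other two theorems need the following moment bound. Write $V=1/(1-\rho^2)$ and $\Psi=V-1\ge\rho^2$.

**Lemma B.1 (Decorrelation).** For $K\ge K_0$, $m\ge2$ and $k\in\{1,3\}$,
$$\mathbb E[\Psi_+^k\mid\rho]\le\Big(1-\frac cm\Big)\Psi^k+\frac{c_1}{mK^k}.$$
Consequently, $\mathbb E\rho_\infty^2\lesssim K^{-1}$ and $\mathbb E\rho_\infty^6\lesssim K^{-3}$.

For the spectrum, we study the effective dimension $N$ and a related quantity $Q$:
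$$N(t)=\sum_i\frac{\lambda_i}{\lambda_i+t},\qquad Q(t)=\frac{1-N(t)/n}t-N(t)-\frac{N(t)^2}K.$$
One layer changes $N(t)$ by approximately $-\beta tQ'(t)$. We show that stationarity then forces $Q$ itself to be small.

**Lemma B.2 (Spectral balance).** Fix $A\ge1$, and let $K,m$ be sufficiently large in terms of $A$. Suppose that $n\le d$ and $K/A\le M\le\min\{An,d\}$. Put
$$t_0=\frac K{M^2},\qquad \eta_0=\frac1K+\frac Md+\frac M{K^3}+\frac{M^2}{K^2d}.$$
Under the law of $C_\infty$, with a constant depending only on $A$,
$$\mathbb E\min\{1,(t_0Q(t_0))^2\}\lesssim\sqrt{\eta_0}\,\log d.$$

### B.2 Proof of Theorem 3.1

**Collapse.** Suppose that $\gamma<0$, and write $s=1-\rho^2$. Choose $\theta\in(0,1/16)$ with $\mathbb E\bar F^\theta<1$. By Lemma A.5 and uniform integrability, there are $a<1$ and $\delta>0$ such that $\mathbb Es_+^\theta\le as^\theta$ whenever $s\le\delta$.

Start from $s<\delta'=2^{-1/\theta}\delta$. The process $a^{-\ell}s_\ell^\theta$, stopped when $s_\ell>\delta$, is a nonnegative supermartingale. With probability at least $1/2$ it is never stopped, and then $s_\ell\to0$.

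From the compact set $\{s\ge\delta'\}$, the chain enters $\{s<\delta'\}$ in one step with probability bounded below. This follows from full support and weak continuity. Hence the probability that $s_\ell\to0$ is bounded below over all starting states, and Lévy's zero-one law makes it one.

The increments $\log J$ of $\log s_\ell$ have bounded conditional second moments, and their conditional means tend to $\gamma$. The martingale strong law gives $\ell^{-1}\log s_\ell\to\gamma$. Finally,
$$n^{-2}\sum_{i<j}(1-C_{ij}^2)=\sum_{i<j}\lambda_i\lambda_j\in[\lambda_2/n,\;n^2\lambda_2],$$
which proves (a).

**Full rank.** Suppose that $\gamma>0$. This forces $K\ge2$, as shown below. Choose $\theta\in(0,1/16)$ with $\mathbb E\bar F^{-\theta}<1$. By Lemma A.5, $\mathbb EJ^{-\theta}$ is bounded, and is at most some $a<1$ near $\rho=\pm1$. Therefore
$$\mathcal V(C)=\sum_{i<j}(1-C_{ij}^2)^{-\theta}$$
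satisfies $\mathbb E\mathcal V(C_+)\le a\mathcal V(C)+b$ for some $b$. The state space consists of correlation matrices with off-diagonal entries in $(-1,1)$, and the sublevel sets of $\mathcal V$ are compact in it.

By Lemma A.6, $C_n$ is almost surely nonsingular from every starting state. The probability that $C_n\succ\epsilon I$ is lower semicontinuous in $C_0$ and increases to one as $\epsilon\downarrow0$. By compactness, for some $\epsilon$ it exceeds $1/2$ throughout a given sublevel set.

If $\epsilon I\preceq C\preceq nI$, the density of $\mathcal N(0,C)$ is at least $(\epsilon/n)^{n/2}$ times that of $\mathcal N(0,\epsilon I)$. The next state is a fixed function of $d$ independent $\mathcal N(0,C)$ vectors. Hence Lemma A.1 applies to the $(n+1)$-step kernel. By uniqueness, its invariant law is also invariant for one step, and Lemma A.6 shows that it is carried by nonsingular matrices. This proves (b).

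**One or two groups.** Let $\psi$ be the digamma function and put $p=m-1$. Write $F_k=X_k/Y_k$, with independent gamma variables of shapes $p/2$ and $(p+1)/2$. Then
$$\gamma(1,m)=\psi(p/2)-\psi((p+1)/2),$$
which is negative and asymptotic to $-1/m$.

For two groups, $F_1+F_2=(X_1Y_2+X_2Y_1)/(Y_1Y_2)$. By the duplication formula applied to Mellin transforms, $G_1=2\sqrt{X_1Y_2}$ and $G_2=2\sqrt{X_2Y_1}$ are independent gamma variables of shape $p$. The variable $H=(G_1-G_2)^2/(G_1+G_2)^2$ has law $\mathrm{Beta}(1/2,p)$, and $G_1^2+G_2^2=(G_1+G_2)^2(1+H)/2$. Thus
$$\gamma(2,m)=2\psi(2p)-2\psi\Big(\frac{p+1}2\Big)-\log16+\mathbb E\log(1+H).$$
Use $\log(x-\frac12)<\psi(x)<\log x-\frac1{2x}$ and $\mathbb EH=1/(2p+1)$ to obtain
$$\gamma(2,m)<-\frac1{2p}+\frac1{2p+1}<0.$$
For large $p$, the first three terms sum to $-\frac1{2p}-\frac3{8p^2}+O(p^{-3})$. The last equals $\frac1{2p}-\frac5{8p^2}+O(p^{-3})$. Hence $\gamma(2,m)\sim-1/m^2$.

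**Three or more groups.** Let $m\ge9$, and set
$$a=\mathbb EF=\frac{m-1}{m-2},\qquad b=\frac{a^2}{\operatorname{Var}F}=\frac{(m-1)(m-4)}{4m-6}.$$
In Lemma A.3 we have $\int x\,d\nu=a$ and $\int x^2d\nu=a^2/b$. The function $x\mapsto\log(1+tx)/x=\int_0^t(1+vx)^{-1}dv$ is convex. Jensen's inequality for the probability measure $x\,\nu(dx)/a$ gives
$$\mathbb Ee^{-tF}\le(1+ta/b)^{-b}.$$
The right side is the Laplace transform of a gamma variable of shape $b$ and mean $a$. Since $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, it follows that
$$\gamma\ge\log a+\psi(Kb)-\log(Kb).$$
Now use $\log a\ge2/(2m-3)$ and $\psi(x)>\log x-\frac1{2x}-\frac1{12x^2}$. For $K\ge3$,
$$\gamma\ge\frac2{2m-3}-v\Big(1+\frac v3\Big),\qquad v=\frac1{6b}=\frac{2m-3}{3(m-1)(m-4)}.$$
Both $v$ and $(2m-3)v/2$ decrease for $m\ge9$. At $m=9$ they equal $1/8$ and $15/16$. As $\frac{15}{16}\cdot\frac{25}{24}<1$, we get $\gamma>0$.

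For each $2\le m\le8$, we have $\mathbb EF\in(1,\infty]$. Lemma A.5 and Fatou's lemma bound $\mathbb E\bar F^{-12}$ for large $K$, so the negative parts of $\log\bar F$ are uniformly integrable. The law of large numbers gives $\liminf_{K\to\infty}\gamma>0$. ∎

### B.3 Proof of Lemma B.1

**Small groups near $\rho=\pm1$.** Let $m<m_0$. Since $\mathbb EF>1$, there are absolute constants $L,\epsilon,V_0$ such that $\mathbb E\min\{Z,L\}\ge1+2\epsilon$ whenever $V>V_0$. Chebyshev's inequality gives $\Pr(J<1+\epsilon)\lesssim1/K$. By Lemma A.5 and Cauchy–Schwarz,
$$\mathbb EJ^{-k}\le(1+\epsilon)^{-1}+O(K^{-1/2}).$$
Also $\Psi_+\le V/J$ and $V/\Psi\le V_0/(V_0-1)$. Enlarging $V_0$ and then $K_0$ gives $\mathbb E\Psi_+^k\le(1-c)\Psi^k$.

**All other cases.** Now $m\ge m_0$ or $V\le V_0$. In either case $\|\xi\|_{L^{12}}\lesssim m^{-1/2}$, by Lemma A.4(c) or by $|\xi|\le2V_0$. The variable $\zeta=V(\rho_+-\mu)$ is an average of $K$ independent centered copies of $\xi$. Hence $\|\zeta\|_{L^{12}}\lesssim d^{-1/2}$.

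Lemma A.4(a) gives $\mu^2\le\rho^2(1-\beta(1-\rho^2))$, so
$$\Psi(\mu)\le\frac{1-\beta(1-\rho^2)}{1+\beta\rho^2}\,\Psi\le(1-\beta/2)\Psi.$$
Expand $f=\Psi^k$ around $\mu$. The linear term has mean zero, and differentiation shows that $|f''|\lesssim\Psi^{k-1}V^3$. Put $Y=\max\{1,1/J\}$. At any $\rho'$ between $\mu$ and $\rho_+$,
$$V(\rho')\le YV,\qquad\Psi(\rho')\le2Y(\Psi+\zeta^2).$$
The remainder is therefore $O(Y^{k+2}V(\Psi+\zeta^2)^{k-1}\zeta^2)$. Cauchy–Schwarz and Lemma A.5 give
$$\mathbb E\Psi_+^k\le(1-\beta/2)\Psi^k+O\Big(\frac{(1+\Psi)(\Psi+1/K)^{k-1}}{mK}\Big).$$
For $K\ge K_0$, Young's inequality bounds the last term by $\beta\Psi^k/4+O(K^{-k}/m)$. This proves the drift bound. Iterating it and applying Fatou's lemma gives the stationary bounds. ∎

### B.4 Proof of Theorem 3.2

**Part (a).** We have $1/\operatorname{sr}(C)=1/n+n^{-2}\sum_{i\ne j}C_{ij}^2$, so Lemma B.1 gives the upper bound.

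For the lower bound, note that $\operatorname{Var}(\hat\rho\mid\rho)\gtrsim1/m$ when $|\rho|\le1/2$. This follows from Lemma A.4(c) for large $m$, and from continuity and positivity for the finitely many other $m$. Also $\mu^2\ge(1-2\beta)\rho^2$. Stationarity of $\rho^2$ gives
$$2\beta\,\mathbb E\rho_\infty^2\ge\frac1K\,\mathbb E\operatorname{Var}(\hat\rho\mid\rho_\infty)\gtrsim\frac{1-4\mathbb E\rho_\infty^2}{Km}.$$
Hence $\mathbb E\rho_\infty^2\gtrsim1/K$. Apply Theorem 3.1(b) to each pair of inputs.

**Part (b).** Suppose that $|f^{(j)}|\lesssim V^{j+1/4}$ for $j\le3$. Expand $f(\rho+\bar\xi/V)$ to second order. With $Y$ as above, the remainder is $O(Y^{13/4}V^{1/4}|\bar\xi|^3)$. Lemmas A.4(c) and A.5 give
$$m\big(\mathbb Ef(\rho_+)-f(\rho)\big)=\mathcal Lf+O(V^{1/4}m^{-1/2}),\qquad \mathcal Lf=-\frac{\rho(1-\rho^2)}2f'+\frac{(1-\rho^2)^2}{2K}f''.\tag{3}$$
For $f=V^{1/4}$ and $K\ge3$,
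$$\mathcal Lf=\frac f4\Big(-\rho^2+\frac{1+3\rho^2/2}K\Big)\le-\frac f{24}+\frac18.$$
Thus $\mathbb Ef(\rho_+)\le(1-\frac1{48m})f+\frac1{8m}$ for large $m$, and so $\mathbb EV(\rho_\infty)^{1/4}\le6$. The stationary laws are therefore tight in the open interval $(-1,1)$.

Let $\nu$ be a subsequential limit. By (3) and stationarity, $\int\mathcal Lf\,d\nu=0$ whenever $f'\in C_c^\infty(-1,1)$. In the sense of distributions,
$$\big((1-\rho^2)^2\nu\big)'=-K\rho(1-\rho^2)\nu.$$
The solutions of this first-order equation are the multiples of $(1-\rho^2)^{(K-4)/2}$. After normalization, this is the law of one coordinate of a uniform unit vector in $\mathbb R^{K-1}$. ∎

### B.5 Proof of Lemma B.2

Constants in this subsection may depend on $A$, and we may assume that $\eta_0\le1$. Define
$$u=\frac{M^2}d=\frac1{mt_0},\qquad r_k=\frac1{n^2}\sum_{i\ne j}C_{ij}^k,\qquad \eta=\frac1K+\frac Md+Mr_6+\frac uKr_2.$$
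Lemma B.1 gives $\mathbb E\eta\lesssim\eta_0$ in stationarity. The assumptions on $M$ imply
$$u\le M,\qquad \frac Mm\lesssim u,\qquad \frac1M\lesssim\frac1K,\qquad \frac1m+\frac un\lesssim\frac Md.\tag{4}$$
Let $\omega(x)=\min\{|x|,x^2/M\}$. We first analyze a single layer.

**Lemma B.3.** Fix $C$ and $t\ge t_0$ with $N(t)\le2M$, and let $\Delta=N_+(t)-N(t)$. Then
$$|\mathbb E\Delta+\beta tQ'(t)|+\mathbb E\,\omega(\Delta)\lesssim u(\eta+\sqrt\eta).$$

*Proof.* Put $B=C/n$, $R=(B+tI)^{-1}$, $T=tR$ and $P=I-T$. Then $0\preceq T,P\preceq I$ and $\operatorname{tr}P=N$. As in the analysis of the rescaled estimator in [21], we separate the plain sketch from the effect of the diagonal factors:
$$X=R^{1/2}(B_+-B)R^{1/2}=X_0+X_1,\qquad X_0=R^{1/2}(\bar S/n-B)R^{1/2}.$$

**Expanding $\Delta$.** Let $(x_i,v_i)$ be the eigenpairs of $X$, and let $w_i=v_i^\top Tv_i$. Since $I+X=T+R^{1/2}B_+R^{1/2}\succeq T$, we have $0<w_i\le\min\{1,1+x_i\}$. Also
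$$\Delta=\operatorname{tr}T\big(I-(I+X)^{-1}\big)=\sum_iw_i\frac{x_i}{1+x_i}.$$
Using $\frac x{1+x}=x-\frac{x^2}{1+x}=x-x^2+\frac{x^3}{1+x}$, we obtain
$$|\Delta-\operatorname{tr}TX|\le\|X\|_F^2,\tag{5}$$
$$|\Delta-\operatorname{tr}TX+\operatorname{tr}TX^2|\le\sum_i\min\{x_i^2,|x_i|^3\}\le8\operatorname{tr}|X_0|^3+4\|X_1\|_F^2.\tag{6}$$
The last step uses the Hoffman–Wielandt inequality and $\min\{(a+b)^2,|a+b|^3\}\le8|a|^3+4b^2$.

**Bounding $X_0$.** The matrix $X_0+P$ is the sample covariance of $d$ independent $\mathcal N(0,P)$ vectors. Hence $\mathbb EX_0=0$ and
$$\mathbb EX_0^2=\frac{NP+P^2}d,\qquad \mathbb E(\operatorname{tr}TX_0)^2=\frac2d\|TP\|_F^2\lesssim\frac Md.\tag{7}$$
In particular, $\mathbb E\|X_0\|_F^2\lesssim u$. Moment equivalence for Gaussian polynomials and Lemma A.2 give
$$\mathbb E\|X_0\|_F^4\lesssim u^2,\qquad \mathbb E\operatorname{tr}|X_0|^3\le\mathbb E\big(\|X_0\|\,\|X_0\|_F^2\big)\lesssim u\sqrt{M/d}.\tag{8}$$

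**The mean of $X_1$.** By Lemma A.4(a),
$$\mathbb EX_1=\beta R^{1/2}(I/n+\Theta-B)R^{1/2},$$
where $\Theta$ has zero diagonal and off-diagonal entries $\varphi(C_{ij})/n$. We have $\|\Theta\|_F^2\le r_6$. By the Schur product theorem, $I/n+\Theta$ is positive semidefinite, and it has trace one. Using (4),
$$\|\mathbb EX_1\|_F^2\lesssim u^2\Big(\frac1n+r_6\Big)+\frac M{m^2}\lesssim u\eta,\qquad |\mathbb E\operatorname{tr}TX_1|\le\beta\Big(\frac1t+N\Big)\lesssim u.$$
Since $\operatorname{tr}\Theta=0$, we also have $|\operatorname{tr}T^2\Theta|\le\|T^2-I\|_F\sqrt{r_6}\le2\sqrt{Nr_6}$. Therefore
$$\mathbb E\operatorname{tr}TX=\beta t\operatorname{tr}R^2(I/n-B)+O(u\sqrt\eta).\tag{9}$$

**The fluctuations of $X_1$.** Write $S=S_1/n$ and $\delta=D_1-I$. Then $X_1$ is an average of $K$ independent copies of
$$\Xi=R^{1/2}(\delta S+S\delta+\delta S\delta)R^{1/2}.$$
For large $m$, we have $\|\delta_{ii}\|_{L^8}\lesssim m^{-1/2}$ and $\|S_{ij}\|_{L^4}\lesssim(|C_{ij}|+m^{-1/2})/n$. Hölder's inequality gives
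$$\|\operatorname{tr}\delta S\delta\|_{L^2}\lesssim\frac1m,\qquad\mathbb E\|\delta S\delta\|_F^2\lesssim\frac1{m^2}\Big(r_2+\frac1n+\frac1m\Big).$$
The variable $\operatorname{tr}RS$ has $L^2$ norm $O(M)$. By Lemma A.2, $\|R^{1/2}SR^{1/2}\|$ has $L^2$ norm $O(1+M/m)$. Since $\|R\|\le1/t$,
$$\|R^{1/2}\delta SR^{1/2}\|_F^2\le\frac1t\|R^{1/2}SR^{1/2}\|\operatorname{tr}\delta S\delta,\qquad (\operatorname{tr}TR\delta S)^2\le\frac1t\operatorname{tr}(RS)\operatorname{tr}\delta S\delta.$$
For the term containing $\delta S\delta$, use $\|R\|\le1/t$ directly. Altogether,
$$\mathbb E\|\Xi\|_F^2\lesssim u\Big(1+\frac Mm\Big)+u^2\Big(r_2+\frac1n+\frac1m\Big),\qquad \mathbb E(\operatorname{tr}T\Xi)^2\lesssim Mu+u^2.$$
Divide by $K$, add the squared means, and apply (4). This gives
$$\mathbb E\|X_1\|_F^2\lesssim u\eta,\qquad \frac1M\,\mathbb E(\operatorname{tr}TX_1)^2\lesssim\frac uK+\frac{u^2}M\lesssim u\eta.\tag{10}$$

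**Combining the bounds.** We have $TP=tR^2B$ and $1/d=(2\beta/K)(1+O(1/m))$. By (7), (10) and Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}TX^2=\frac{2\beta N}K\,t\operatorname{tr}R^2B+O\big(u(\eta+\sqrt\eta)\big).$$
On the other hand, $Q=\frac1n\operatorname{tr}R-N-N^2/K$ and $N'=-\operatorname{tr}R^2B$, so
$$Q'=-\frac1n\operatorname{tr}R^2+\Big(1+\frac{2N}K\Big)\operatorname{tr}R^2B.$$
Together with (6) and (8)–(10), this proves the estimate for $\mathbb E\Delta$. Finally, (5) implies
$$\omega(\Delta)\lesssim\frac{(\operatorname{tr}TX)^2}M+\frac{\|X_0\|_F^4}M+\|X_1\|_F^2,$$
whose expectation is $O(u\eta)$ by (7), (8) and (10). ∎

We now **prove Lemma B.2**. Stationarity of $N(t)$ alone would control only the mean of $Q$. To obtain concentration we use a nonlinear test function.

Let $g(x)=1-(1-x^2)_+^3$. This $C^2$ function is comparable to $\min\{1,x^2\}$ and is constant for $|x|\ge1$. For $t\ge t_0$ and $v\ge0$, define
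$$q_t(v)=\frac{1-v/n}t-v-\frac{v^2}K,\qquad \mathcal E_t(v)=\int_0^vg'(t_0q_t(s))\,ds.$$
Thus $Q(t)=q_t(N(t))$. For $v\ge2M$ we have $t_0q_t(v)\le-3$, so $\mathcal E_t$ is constant there. Moreover,
$$|\mathcal E_t'|\lesssim1,\qquad|\mathcal E_t''|\lesssim t_0\Big(\frac1{nt}+1+\frac MK\Big)\lesssim\frac1M.$$
The first-order Taylor remainder of $\mathcal E_t$ over an increment $x$ is therefore $O(\omega(x))$. We claim that for every $C$,
$$\mathbb E\big[\mathcal E_t(N_+(t))-\mathcal E_t(N(t))\mid C\big]=-\beta t\,g'(t_0Q(t))\,Q'(t)+O\big(u(\eta+\sqrt\eta)\big).\tag{11}$$

If $N(t)\le2M$, this follows from Lemma B.3. If $N(t)>2M$, the main term vanishes. In that case choose $t'>t$ with $N(t')=2M$. Since $N_+(t)\ge N_+(t')$,
$$|\mathcal E_t(N_+(t))-\mathcal E_t(N(t))|\lesssim\omega\big(\max\{2M-N_+(t),0\}\big)\le\omega\big(N_+(t')-N(t')\big).$$
Lemma B.3 at $t'$ again gives (11).

Average (11) over the stationary law. The left side becomes zero. Since $t_0u=1/m\lesssim\beta$,
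$$\Big|\frac d{dt}\,\mathbb E\,g(t_0Q(t))\Big|\lesssim\frac{\sqrt{\eta_0}}t.$$
We have $d^{-2}\le t_0\le A^2/K\le1$. At $t=1$ we have $N\le1$ and $|Q|\le2$, so $g(t_0Q(1))\lesssim1/K$. Integrating from $t_0$ to $1$ proves the lemma. ∎

### B.6 Proof of Theorem 3.3

**Parts (a) and (b).** Take $M=j$ in (a) and $M=\sqrt{Kd}=d/\sqrt m$ in (b). In both cases $M/K\to\infty$ and $M/n\to0$. Also $\eta_0$ is at most a fixed negative power of $d$. In (b), this holds because
$$\eta_0=\frac2K+\frac1{\sqrt m}+\frac{\sqrt m}{K^2},\qquad \frac{\sqrt m}{K^2}=d^{(5\alpha-4)/2+o(1)}.$$

Put $x_i=\lambda_iM^2/K$ and $h(s)=M^{-1}\sum_ix_i/(x_i+s)$. For fixed $s>0$, Lemma B.2 applied with $M/\sqrt s$ in place of $M$ gives
$$1-\Big(\frac Mn+\frac{sK}M\Big)h(s)-s\,h(s)^2\to0$$
in probability. Hence $h(s)\to s^{-1/2}$.

Consider the finite measures $\nu_d=M^{-1}\sum_i\frac{x_i}{1+x_i}\delta_{x_i}$ on the compact space $[0,\infty]$. We have shown that
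$$\int\frac{1+x}{s+x}\,\nu_d(dx)\to s^{-1/2}=\int_0^\infty\frac{1+x}{s+x}\cdot\frac{dx}{\pi\sqrt x\,(1+x)}.$$
These test functions include the constant function, and they span a dense subspace of $C[0,\infty]$. Thus $\nu_d$ converges weakly in probability to $dx/(\pi\sqrt x(1+x))$. For every $x>0$ it follows that
$$\frac1M\#\{i:x_i\ge x\}\to\int_x^\infty\frac{dv}{\pi v^{3/2}}=\frac2{\pi\sqrt x}.$$
For $M=j$, this gives $x_j\to4/\pi^2$, which is (a). For $M=\sqrt{Kd}$ we have $x_i=d\lambda_i$, and taking $x=\tau$ gives (b).

**Part (c).** Fix $s>0$ and apply Lemma B.2 with $M=\sqrt{Kn/s}$. Here $t_0=s/n$ and $\eta_0=O(1/K+1/m)$. Therefore
$$\frac{N(s/n)}n=\frac1n\sum_i\frac{n\lambda_i}{n\lambda_i+s}$$
converges in probability to the positive root $h$ of $ysh^2+(1+s)h=1$. The Stieltjes transform $n^{-1}\sum_i(n\lambda_i+s)^{-1}$ thus converges to
$$\frac{1-h}s=\frac1s-\frac{\sqrt{(1+s)^2+4ys}-(1+s)}{2ys^2}.$$
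The empirical distributions have mean one, so they are tight. The limiting transform has no pole at zero, and Stieltjes inversion gives the stated density. ∎

## C Related work

**Normalization and rank.** The closest work is [17], which states the bound we prove, and [8], on which that statement is modelled. For batch normalization, [7] proves approximate orthogonality under an assumed lower bound on the smallest singular value. The analysis in [13] relates finite and infinite width under an assumption of geometric ergodicity. Theorem 3.1 proves geometric ergodicity and a nonsingular limit for group normalization.

Labatie et al. [15] study the loss of expressivity caused by normalizing inputs separately. Ni et al. [18] show that grouping amplifies the nonlinearity of layer normalization. More recently, [6] examines the effect of a layer normalization on algebraic rank, and [9] studies how the placement of normalization affects rank at depth. To our knowledge, none of these works determines the threshold in $K$ or the limiting spectrum.

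**Random dynamical systems and random matrices.** The passage from a positive Lyapunov exponent to a drift condition for pairs of points, and then to Harris' theorem, is an established method [2, 3]. Our additions to it are the sign of the exponent and the rank-increase argument for many points.

For $K=1$, the generator in (3) is the linear case of the correlation diffusion of Li, Nica and Roy [16]. Inverse Wishart laws are known to be stationary for certain linear recursions with multiplicative matrix noise and a constant additive term [10, 19], which explains the density in Theorem 3.3(c). In our setting the additive term is random, depends nonlinearly on the state, and is correlated with the multiplicative noise. Lemma B.3 controls these effects down to the scale needed for the soft rank. The test function in (11) follows the entropy and flux construction for scalar conservation laws.
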